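# Determining the Optimal Resilience of Parallel Compositions of Narrow Feature Extractors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much resilience can be obtained from the resilient feature engineering of Eykholt and Prakash. Their methodology combines feature extractors that are each resilient, and they suggest that subdividing a classifier into small extractors may strengthen its guarantees. Consider $K$ classes whose prototypes are at Euclidean distance at least one, and allow any number of extractors whose first layer has width $r\le K$. For $r\ge\ln K$, we show that the best radius of resilience that can be guaranteed is $\Theta((r/K)^{1/3})$. For smaller $r$, up to logarithmic factors, it is $K^{-(r+1)/(3r-1)}$, except at $r=2$, where it is $K^{-1/2}$. Subdivision therefore beats the known $\sqrt{r/K}$ barrier for a single network, but a polynomial loss remains. We also determine the $\ell_\infty$ radius of wide extractors up to one logarithm, and show that a cascade of extractors avoids the polynomial loss.

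## 1 Introduction

A classifier that is accurate on ordinary inputs can often be made to fail by a small, carefully chosen distortion. A provable defense must certify that no distortion below some radius changes the output. Such certificates are hard to obtain for large models, so it is attractive to assemble a model from small parts that can be certified separately.

Eykholt and Prakash [1] proposed one way to do this, called *resilient feature engineering*. The designer builds a resilient extractor for each of several features, such as the color and shape of a road sign, and computes the label from their outputs. The Parallel Composition Resilience theorem of [1] passes the radius of the extractors on to the classifier. It does not say what radius the extractors can have if they must also identify the label. The paper closes by asking whether resilient extractors are feasible, and suggests that splitting a classifier into smaller ones may give stronger guarantees.

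In our work, we answer this question when the size of an extractor is the width $r$ of its first layer. We do not restrict the later layers, the number of extractors, or the function that combines them. We find the best radius that can be guaranteed for $K$ well separated classes at every width. Our bounds match up to a constant factor for $r\ge\ln K$, and up to a power of $\ln K$ otherwise.

The key idea is that an extractor must be resilient even on classes that it was not designed to distinguish. These classes can form a chain between two labels, along which the extractor cannot change its output. The Parallel Composition Limit theorem constructs tasks in which two fixed labels are joined by such a chain for every first layer. The Parallel Composition Attainability theorem shows that no task is substantially worse.

## 2 Related Works

Eykholt et al. [2] developed the composition theorems further and tested them on road signs. Chandrasekaran et al. [3] arranged robust components in a hierarchy, whose radius is the minimum of the radii of its components. Neither work determines the radius that the components can achieve. Identifying a label from a tuple of features is also the idea behind output codes [4]. Daniely et al. [5] compared linear output codes with other multiclass methods in terms of approximation and estimation error.

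The closest quantitative results concern robust memorization by a single network. Egosi et al. [6] showed that one linear map of rank $r$ preserves a radius $c\sqrt{r/D}\,K^{-2/r}$ around any $K$ unit-separated points in $\mathbb R^D$, and that $CK^{-2/r}$ can be impossible. Kim et al. [7] showed that in high dimension a first layer of width $r$ can limit the radius to $O(\sqrt{r/K})$. Shmalo [8] obtained sharper obstructions at small width, using random data and the small radius of its projections.

Our examples borrow orthogonal directions, as in [7], and random data with a union bound over projections, as in [8]. However, those obstructions find a colliding pair that depends on the linear map. They do not limit parallel composition, where a second extractor can handle that pair. We need one pair that defeats every map, and we obtain it from connectivity. We know of no earlier bound of this kind. On the positive side, the best radius implied by [6] in unrestricted dimension is of order $\sqrt{r/K}\,K^{-2/r}$. We improve its exponent at every width.

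Our proofs also use Ball's complex plank theorem [9], an extremal argument in the spirit of Bang [10] and Ortega-Moreno [11], and canonical paths [12]. The last two theorems adapt the greedy spanner argument [13] and the halving argument for recursive teaching [14]. The standard Gaussian and covering estimates are in [15].

## 3 Formal Background Definitions

In this section, we define the tasks, the extractors, and the radius that we wish to determine.

### 3.1 Tasks and Feature Extractors

Distortion is measured in the $\ell_2$ norm unless we say otherwise, and $B(x,\lambda)$ is the closed ball of radius $\lambda$ around $x$.

A **task** is a finite set $P\subset\mathbb R^D$ of at least two **prototypes**, with pairwise distances at least $1$. The dimension $D$ is arbitrary. Each prototype has its own label. For $\lambda<1/2$, the natural inputs with the label of $p$ are the points of $B(p,\lambda)$.

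A feature extractor has **width $r$** if it has the form
$$F(x)=\phi(Wx),\qquad W\in\mathbb R^{r\times D},$$
where $\phi$ is any function. This includes every feedforward network with $r$ neurons in its first layer, whatever its depth, weights, and activations.

### 3.2 Resilience and Selectivity

An extractor is **$\lambda$-resilient** if it is constant on $B(p,\lambda)$ for each $p\in P$. This is the definition in [2]. It agrees with that of [1] when the true value of the feature is determined by the label and the extractor is correct on the prototypes.

Extractors $F_1,\dots,F_n$ are **fully selective** if the tuples $\langle F_1(p),\dots,F_n(p)\rangle$ are distinct for distinct prototypes. This is exactly the condition under which some composition $G(\langle F_1,\dots,F_n\rangle)$ labels every prototype correctly.

Let $\lambda_r(P)$ be the supremum of the radii $\lambda<1/2$ for which $P$ has a fully selective family of $\lambda$-resilient extractors of width $r$. The **guaranteed radius** is
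$$\Lambda_2(K,r)=\inf_{|P|\le K}\lambda_r(P).$$
We write $\Lambda_\infty(K,r)$ when both separation and distortion are measured in $\ell_\infty$. Throughout, $K\ge2$ and $1\le r\le K$.

## 4 The Limits of Resilient Feature Engineering

In this section, we state our theorems and then illustrate the simplest hard task. All proofs are in the appendix.

### 4.1 Composition Limit Theorems

Define
$$\alpha_2=\frac12,\qquad \alpha_r=\frac{r+1}{3r-1}\quad(r\ne2).$$

| Width $r$ | 1 | 2 | 3 | 4 | 5 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Exponent $\alpha_r$ | $1$ | $1/2$ | $1/2$ | $5/11$ | $3/7$ | $\to1/3$ |

We begin with the Parallel Composition Limit theorem.

**Theorem 1.** *We have $\Lambda_2(K,r)\le3(r/K)^{1/3}$. If $r\le\ln K$, then also*
$$\Lambda_2(K,r)\le C(\ln K)^6K^{-\alpha_r},$$
*where $C$ is an absolute constant.*

In each hard task there are two prototypes on which every extractor with a larger radius gives the same output. Adding features or changing $G$ therefore cannot help. The obstruction also holds if the prototypes are training examples for a binary problem, provided those two have different labels.

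The loss comes from requiring each extractor to be resilient. The tests "is $x$ closer to $p$ than to $p'$?" have width one. Together they implement the nearest prototype rule, which is $\lambda$-resilient for every $\lambda<1/2$. Requiring the individual tests to be resilient can reduce this radius to about $1/K$.

The Parallel Composition Attainability theorem shows that the exponents in Theorem 1 are exact.

**Theorem 2.** *We have $\Lambda_2(K,r)\ge\frac1{300}(r/K)^{\alpha_r}$. At most $K-1$ extractors, each with binary output, are needed.*

Since $\alpha_r-1/3\le2/(3r)$, the two theorems give
$$\frac1{600}\Big(\frac rK\Big)^{1/3}\le\Lambda_2(K,r)\le3\Big(\frac rK\Big)^{1/3}\qquad(r\ge\ln K).$$
In this range, a small target radius $\lambda$ needs extractors of width $\Theta(\lambda^3K)$. A single network needs width $\Omega(\lambda^2K)$ [7]. Subdivision thus reduces the width that must be certified at one time, and the theorems say how far it can be reduced. At the narrow end, a second neuron improves the exponent, a third does not, and each further neuron does.

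The Max-Norm Composition theorem treats $\ell_\infty$ distortion.

**Theorem 3.** *If $r\ge4\lceil\log_2K\rceil$, then*
$$\frac{\sqrt{r/K}}{20\lceil\log_2K\rceil}\le\Lambda_\infty(K,r)\le3\sqrt{r/K}.$$
*The upper bound holds for every $r$.*

Finally, the Cascade Resilience theorem shows how to avoid these limits. As in the hierarchical design of [3], we require an extractor to be resilient only on the labels that have not yet been ruled out.

**Theorem 4.** *Fix any norm, and let $\lambda=1/(4\lfloor\log_2K\rfloor+4)$. The prototypes of any task of size $N\le K$ can be ordered $p_1,\dots,p_N$ so that, for each $i$, some extractor $F_i$ of width $\lfloor\log_2K\rfloor$ equals $1$ on $B(p_i,\lambda)$ and $0$ on $B(p_j,\lambda)$ for all $j>i$.*

The classifier that returns the first $i$ with $F_i(x)=1$ is correct and $\lambda$-resilient. At logarithmic width, a cascade therefore guarantees a radius of order $1/\log K$, while parallel composition guarantees only order $(\log K/K)^{1/3}$.

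### 4.2 Basic Example

Suppose two road signs have prototypes $a=0$ and $b=e_0$. If they were the only signs, a threshold on the coordinate $e_0$ would be an excellent feature. Now place $m$ other signs at each of the positions $1/L,2/L,\dots,(L-1)/L$ along this coordinate. Give each one a marking of its own, represented by a new orthonormal direction $e_{ij}$:
$$P_{L,m}=\{0,e_0\}\cup\Big\{\frac iLe_0+e_{ij}:\ 1\le i<L,\ 1\le j\le m\Big\}.$$
All pairwise distances are at least $1$. For $m\ge2$, there are at most $Lm$ prototypes.

A narrow extractor cannot respond strongly to all the markings. If $m=rL^2$, then at each position there is a sign whose marking it nearly ignores. These signs form a chain from $a$ to $b$ with steps of apparent length at most $3/L$. Resilience at radius $3/(2L)$ forces the same output along the whole chain. The chain depends on the extractor, but its endpoints do not.

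The design in [1] may also return a list of possible labels. Placing $k-1$ copies of this task end to end along $e_0$, with new markings in each copy, uses at most $(k-1)rL^3$ prototypes. At radius $3/(2L)$, the $k$ endpoints share all their features, so the list must contain all $k$ of them.

## 5 Conclusion and Future Work

We determined the worst-case radius of resilient feature engineering at every extractor width, up to a constant factor for wide extractors and up to logarithmic factors for narrow ones. Subdivision improves a square root to a cube root and cannot do more. A cascade removes the polynomial loss.

Several problems remain. The first is the logarithmic gap for $r<\ln K$, where we have not tried to optimize the power of $\ln K$. The second is the exponent for $\ell_\infty$ distortion at constant width. The third is the optimal radius when lists of labels are allowed, for which Section 4.2 gives only an upper bound.

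## References

[1] K. Eykholt and A. Prakash. Designing adversarially resilient classifiers using resilient feature engineering. arXiv:1812.06626, 2018.

[2] K. Eykholt, S. Gupta, A. Prakash, A. Rahmati, P. Vaishnavi, and H. Zheng. Robust classification using robust feature augmentation. arXiv:1905.10904, 2019.

[3] V. Chandrasekaran, B. Tang, N. Papernot, K. Fawaz, S. Jha, and X. Wu. Rearchitecting classification frameworks for increased robustness. arXiv:1905.10900, 2019.

[4] T. Dietterich and G. Bakiri. Solving multiclass learning problems via error-correcting output codes. *JAIR*, 1995.

[5] A. Daniely, S. Sabato, and S. Shalev-Shwartz. Multiclass learning approaches: a theoretical comparison with implications. *NeurIPS*, 2012.

[6] A. Egosi, G. Yehudai, and O. Shamir. Logarithmic width suffices for robust memorization. arXiv:2502.11162, 2025.

[7] Y. Kim, C. Moon, and C. Yun. The cost of robustness: tighter bounds on parameter complexity for robust memorization in ReLU nets. *NeurIPS*, 2025. arXiv:2510.24643.

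[8] Y. Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778, 2026.

[9] K. Ball. The complex plank problem. *Bull. London Math. Soc.*, 2001.

[10] T. Bang. A solution of the "plank problem". *Proc. Amer. Math. Soc.*, 1951.

[11] O. Ortega-Moreno. The complex plank problem, revisited. *Discrete Comput. Geom.*

[12] M. Jerrum and A. Sinclair. Approximating the permanent. *SIAM J. Comput.*, 1989.

[13] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares. On sparse spanners of weighted graphs. *Discrete Comput. Geom.*, 1993.

[14] T. Doliwa, G. Fan, H. U. Simon, and S. Zilles. Recursive teaching dimension, VC-dimension and sample compression. *JMLR*, 2014.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Formal Proofs

### A.1 Proof of Theorem 1

A **contraction** is a linear map of operator norm at most $1$. For a contraction $W:\mathbb R^D\to\mathbb R^r$, let
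$$U(W,\lambda)=\bigcup_{p\in P}B(Wp,\lambda).$$
We first restate the problem in terms of this set.

**Lemma 1.** *Some $\lambda$-resilient extractor of width $r$ distinguishes $a,b\in P$ if and only if, for some contraction $W$, the points $Wa$ and $Wb$ lie in different connected components of $U(W,\lambda)$. The extractor can be taken to be binary.*

*Proof.* Given such a $W$, let $\phi$ be the indicator of the component of $Wa$. Since $W$ maps $B(p,\lambda)$ into $B(Wp,\lambda)$, the extractor $\phi(Wx)$ is resilient.

Conversely, let $F(x)=\phi(Wx)$ be resilient. After changing $\phi$, we may assume that the nonzero rows of $W$ are orthonormal. Then $W$ is a contraction and $WW^TW=W$. Suppose $B(Wp,\lambda)$ meets $B(Wp',\lambda)$. The distortion $\gamma=W^TW(p'-p)/2$ has norm at most $\lambda$, and $W(p+\gamma)=W(p'-\gamma)$. Hence $F(p)=F(p')$. It follows that $F$ agrees on all prototypes whose images lie in one component. ∎

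**The first bound.** Let $L=\lfloor(K/r)^{1/3}\rfloor$. If $L=1$, the claimed bound exceeds $1/2$ and is trivial. Otherwise use $P_{L,m}$ with $m=rL^2$, which has at most $K$ prototypes. For every contraction $W$ and every $i$,
$$\sum_{j=1}^m\|We_{ij}\|^2\le\|W\|_F^2\le r.$$
Thus some $j$ has $\|We_{ij}\|\le1/L$. Also $\|We_0\|\le1$. Choosing one such prototype for each $i$ gives a chain from $Wa$ to $Wb$ with steps of length at most $3/L$. By Lemma 1,
$$\Lambda_2(K,r)\le\frac3{2L}\le3(r/K)^{1/3}.$$

**The second bound.** We will place Gaussian samples along the segment from $a$ to $b$, and show that every projection of each sample has one dominant component. The main estimate concerns a single sample in $\mathbb R^r$.

**Lemma 2.** *Let $q\ge1$ be an integer and $n\ge3rq^r\ln q$. Let $z_1,\dots,z_n$ be independent standard Gaussians in $\mathbb R^r$. With probability at least $1-\exp(-n/(25rq))$, there is a compact connected set of Gaussian measure at least $0.81$, each point of which is within $20r^{3/2}/q$ of some $z_j$.*

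*Proof.* Choose $T$ so that a standard normal variable exceeds $T$ with probability $1/(20r)$. Then $T\ge1$. By the Gaussian tail bound, the density on $[-T,T]$ is at least $T/(20r)\ge1/(20r)$. Divide $[-T,T]$ into $q$ intervals of equal Gaussian measure. Each has length at most $20r/q$. Their products are $q^r$ closed boxes, each of diameter at most $20r^{3/2}/q$ and of the same measure $\omega\ge0.9q^{-r}$.

Let $u=\lceil q^{r-1}/(10r)\rceil$. Since $n\omega\ge2r\ln q$, the probability that at least $u$ boxes contain no sample is at most
$$q^{ru}e^{-nu\omega}\le e^{-nu\omega/2}\le e^{-n/(25rq)}.$$

Suppose fewer than $u$ boxes are empty. Choose two boxes independently and uniformly, and walk from the first to the second by correcting the coordinates in order. The $k$th leg lies in a line of boxes that is uniform among the $q^{r-1}$ lines in direction $k$. The walk therefore uses an empty box with probability at most $r(u-1)/q^{r-1}<1/10$.

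Hence some box is joined to at least $9/10$ of all boxes by walks through occupied boxes. The union of the boxes on these walks is the required set. ∎

*The construction.* Write $H=\ln K$, so that $r\le H$. By adjusting $C$, we may assume that $K$ exceeds any given absolute constant. Since $\Lambda_2(K,2)\le\Lambda_2(K,3)$ and $\alpha_2=\alpha_3$, we may also assume $r\ne2$. Set
$$\beta=\frac2{r+1},\qquad \eta=\Big(\frac{H^6}K\Big)^{\alpha_r},\qquad R=30r^{3/2}\eta,\qquad d_0=\big\lceil6H\eta^{-2(1-\beta)}\big\rceil.$$
Then $1/K\le\eta\le1$, $r\beta=2-\beta$, and $1/\alpha_r=3-2\beta$.

We work in a sufficiently large dimension. Let $\Pi_d$ be the projection onto the first $d$ coordinates. A **cloud of level $d\ge d_0$** is a Gaussian distribution $N(c,\Sigma)$ with $\Sigma$ diagonal and
$$\operatorname{tr}\Sigma=1,\qquad \frac{\Pi_d}{2d}\preceq\Sigma\preceq\frac{\Pi_{2d}}d.$$
From each cloud of level $d$ we independently draw $n_d$ points, where
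$$q_d=\Big\lceil\frac1{\eta\sqrt d}\Big\rceil,\qquad n_d=\big\lceil150H^3(q_d^r+q_dd)\big\rceil.$$
Since $1/(\eta\sqrt d)\le\eta^{-\beta}/2$ and $\eta^{-\beta}\ge1$, we have $q_d\le\eta^{-\beta}\le K$.

Let $a=0$ and $b=e_1$. We use two kinds of clouds.

- The **middle clouds** have level $d_0$. They are $N(je_1/J,\Pi_{d_0}/d_0)$ for $j=0,\dots,J$, where $J=\lceil\sqrt{d_0}\rceil$.
- The **end clouds** are used only when $r\ge3$, and prevent an extractor from isolating $a$ or $b$. Let $\theta=1/(2\sqrt r)$. For each center $c\in\{a,b\}$ and each level $d=2^kd_0<\eta^{-2}$ with $k\ge0$, take the covariances
$$\Sigma_{d,t}=(1-t)\frac{\Pi_d}d+t\frac{\Pi_{2d}}{2d}.$$
Here $t$ runs through $0,\ \theta\eta^2,\ \theta\eta^2(1+\theta),\ \theta\eta^2(1+\theta)^2,\dots$, with the last value capped at $1$.

Let $P$ consist of $a$, $b$, and all the sampled points. We will rescale it at the end.

*The number of points.* There are $O(H^{1/2}\eta^{-(1-\beta)})$ middle clouds. Each has $q_{d_0}^r\le\eta^{-(2-\beta)}$ and $q_{d_0}d_0\le7H\eta^{-(2-\beta)}$. Together they contribute
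$$O\big(H^{9/2}\eta^{-(3-2\beta)}\big)=O(K/H^{3/2})$$
points.

The end clouds have $O(H)$ levels, with $O(H^{3/2})$ values of $t$ at each level. Since $d<\eta^{-2}$, they satisfy $q_dd\le2\sqrt d/\eta\le2\eta^{-2}$. Also $q_d^r\le\eta^{-2}$. They contribute $O(H^{11/2}\eta^{-2})=O(K/H^{1/2})$ points, because $\alpha_r\le1/2$ for $r\ge3$. Thus, for large $K$, there are at most $K$ points and at most $K$ clouds.

*Separation.* Let $p$ be drawn from a cloud of level $d$ with center $c$. The density of its first $d$ coordinates is at most $(d/\pi)^{d/2}$. A ball of radius $1/4$ in $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}4^{-d}$. Since $d\ge6H$, every fixed $x$ satisfies
$$\Pr[\|p-x\|\le1/4]\le(e/8)^{d/2}\le e^{-d/2}\le K^{-3}.$$
Also,
$$\Pr[\|p-c\|>3]\le\Pr[\chi^2_{2d}>9d]\le2^de^{-9d/4}\le K^{-6}.$$
With probability at least $1-2/K$, all pairwise distances in $P$ therefore exceed $1/4$, and every sample is within $3$ of its center.

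*A dominant component for every projection.* The **shadow** of a cloud under a contraction $W$ is the distribution
$$N(Wc,\ W\Sigma W^T+\eta^2I_r).$$
We show that, for some outcome of the sampling, the separation properties hold together with the following.

> $(*)$ For every contraction $W$ and every cloud, some component of $U(W,R)$ has measure greater than $3/4$ under the shadow of that cloud.

Fix a cloud of level $d$, and write its samples as $c+y_j$, with $y_j\in\mathbb R^{2d}$. The contractions $\mathbb R^{2d}\to\mathbb R^r$ have an $\eta$-net in operator norm of size at most $(3/\eta)^{2rd}\le K^{4rd}$.

For a fixed $W'$ in the net, the points $W'y_j$ are distributed as $Az_j$, where the $z_j$ are standard Gaussians and $A=(W'\Sigma W'^T)^{1/2}$ has norm at most $d^{-1/2}$. Apply Lemma 2 with $q=q_d$, and take the image of the resulting set under $A$. This gives a compact connected set $Q$ with two properties:

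- A new sample $y\sim N(0,\Sigma)$ has $W'y\in Q$ with probability at least $0.81$.
- Every point of $Q$ is within $20r^{3/2}\eta$ of some $W'y_j$.

The failure probability is at most $\exp(-n_d/(25rq_d))\le K^{-6rd}$, using $r\le H$. By a union bound, such sets exist for all clouds and all elements of their nets with probability at least $1-1/K$. Fix an outcome for which this and the separation properties hold.

Now let $W$ be any contraction, and choose $W'$ within $\eta$ of its restriction to $\mathbb R^{2d}$. A sample of the shadow can be written as
$$Wc+W'y+\xi,\qquad \xi=(W-W')y+\eta z,$$
with $z$ an independent standard Gaussian. We have $\mathbb E\|\xi\|^2\le\eta^2+r\eta^2\le2r\eta^2$. Hence $\|\xi\|\le7\sqrt r\,\eta$ with probability greater than $0.95$.

The closed $7\sqrt r\,\eta$-neighborhood of $Wc+Q$ is therefore a connected set of shadow measure at least $0.76$. Each of its points is within
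$$7\sqrt r\,\eta+20r^{3/2}\eta+3\eta\le R$$
of some $W(c+y_j)$, so it lies in $U(W,R)$. This proves $(*)$.

*Joining the clouds.* Fix $W$, and call the component in $(*)$ the **dominant component** of the cloud. If two shadows have total variation distance at most $1/2$, their dominant components have measures greater than $3/4$ and $1/4$ under the first shadow. They must then be the same component.

Consecutive middle clouds differ by a shift of at most one standard deviation along $e_1$. Their total variation distance is at most $1/\sqrt{2\pi}<1/2$, and passing to shadows cannot increase it.

Next consider consecutive values $t<t'$ at one level of the end clouds. The nonzero eigenvalues of $\Sigma_{d,t}$ are among $(1-t/2)/d$ and $t/(2d)$. We have $t'-t\le\theta$, and either $t'\le(1+\theta)t$ or $t'=\theta\eta^2$. Corresponding diagonal entries of $\Sigma_{d,t}+\eta^2I$ and $\Sigma_{d,t'}+\eta^2I$ are thus within a factor $1+\theta$ of each other.

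Multiply these matrices by $W$ and $W^T$ on the two sides, and add $\eta^2(I_r-WW^T)\succeq0$. The two shadow covariances $S,S'$ then satisfy $S\preceq(1+\theta)S'$ and $S'\preceq(1+\theta)S$. If $\mu_1,\dots,\mu_r$ are the eigenvalues of $S'^{-1}S$, the relative entropy between the shadows is
$$\frac12\sum_i(\mu_i-1-\ln\mu_i)\le\frac12\sum_i\frac{(\mu_i-1)^2}{\mu_i}\le\frac{r\theta^2}2=\frac18.$$
By Pinsker's inequality, their total variation distance is at most $1/4$.

The last distribution at each level is the first at the next level. The first end cloud at each center has the same distribution as the middle cloud there. Hence all clouds have the same dominant component.

*Joining the endpoints.* If $r=1$, this component is an interval of measure greater than $1/2$ under a shadow symmetric about $Wa$. It therefore contains $Wa$.

If $r\ge3$, some cloud centered at $a$ has covariance $\Pi_d/d$ with $d\ge\eta^{-2}$. This is the last end cloud, or the middle cloud if there are no end clouds. Its shadow has covariance at most $2\eta^2I_r$. By Markov's inequality, $B(Wa,R)$ has shadow measure greater than $1/4$. This ball meets the dominant component, so again the component contains $Wa$.

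The same argument applies to $b$. Thus $Wa$ and $Wb$ lie in one component of $U(W,R)$ for every contraction $W$. The rescaled set $4P$ is a task, and Lemma 1 gives
$$\Lambda_2(K,r)\le4R=120r^{3/2}H^{6\alpha_r}K^{-\alpha_r}\le120H^6K^{-\alpha_r}.$$
The last step is an equality for $r=1$, and uses $r\le H$ and $\alpha_r\le1/2$ otherwise. This proves Theorem 1. ∎

### A.2 Proof of Theorem 2

We use one row of $W$ to select a thin slab containing few prototypes, and the other rows to separate the prototypes within that slab.

We need the following case of Ball's complex plank theorem [9]: *if $v_1,\dots,v_M$ are unit vectors in a complex Hilbert space, then some unit vector $z$ satisfies $|\langle v_i,z\rangle|\ge M^{-1/2}$ for all $i$.* For real inputs, $x\mapsto\langle x,z\rangle$ is a contraction into $\mathbb C=\mathbb R^2$. We also need a version for more dimensions, which we prove for completeness.

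**Lemma 3.** *Let $s\ge2$ be an integer and let $m\ge s$. If $S\subset\mathbb R^D$ has at most $m$ points, with pairwise distances at least $1$, then some contraction $V:\mathbb R^D\to\mathbb R^s$ satisfies*
$$\|V(p-p')\|\ge\frac{\sqrt s}{49}\,m^{-1/2-1/s}\qquad\text{for all distinct }p,p'\in S.$$

*Proof.* Assume $|S|\ge2$, and let $v_1,\dots,v_M$ be the normalized differences, so that $M\le m^2$. For $s=2$, Ball's theorem gives the bound $1/m$, which suffices.

Let $s\ge3$. After an orthogonal projection, we may work in the span of the $v_i$, which has dimension $d\le m$. A standard Gaussian $s\times d$ matrix $V_0$ satisfies
$$\mathbb E\|V_0\|\le\sqrt s+\sqrt d\le2\sqrt m,\qquad \mathbb E\|V_0v_i\|^{2-s}=\mu:=\frac{2^{1-s/2}}{\Gamma(s/2)}.$$
By Markov's inequality, we can fix $V_0$ with $\|V_0\|\le6\sqrt m$ and $\sum_i\|V_0v_i\|^{2-s}\le3m^2\mu$. Consider
$$\Phi(V)=\|V-V_0\|_F^2+\frac1{3m\mu}\sum_i\|Vv_i\|^{2-s},$$
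with value $+\infty$ if some $Vv_i=0$. This function is lower semicontinuous and tends to infinity with $\|V\|$, so it has a minimizer $V$. Since $\Phi(V)\le\Phi(V_0)\le m$, we have $\|V\|\le7\sqrt m$.

Fix $k$ and let $\rho=\|Vv_k\|>0$. Replace $V$ by $V+zv_k^T$, where $z$ is uniform on the sphere of radius $2\rho$ in $\mathbb R^s$. The first term of $\Phi$ increases by $4\rho^2$ in expectation. Newton's shell theorem states that
$$\mathbb E\|y+tz\|^{2-s}=\max(\|y\|,2|t|\rho)^{2-s}.$$
Hence no term of the sum increases in expectation, and the $k$th term is multiplied by $2^{2-s}\le1/2$. Minimality gives
$$4\rho^2\ge\frac{\rho^{2-s}}{6m\mu},\qquad\text{that is,}\qquad\rho^s\ge\frac1{24m\mu}.$$
The inequality $\Gamma(x+1)\ge(x/e)^x$ gives $1/\mu\ge(s/e)^{s/2}/s$. Therefore
$$\rho\ge\sqrt{s/e}\,(24sm)^{-1/s}\ge\tfrac17\sqrt s\,m^{-1/s}.$$
The map $V/(7\sqrt m)$ is the required contraction. ∎

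It suffices to distinguish an arbitrary pair $a,b\in P$. We can then add extractors one at a time, each for a pair not yet distinguished. Each addition strictly refines a partition of $P$, so at most $K-1$ are needed.

Let $u=(b-a)/\|b-a\|$, and call $\langle u,p-a\rangle$ the **height** of $p$. The height of $a$ is $0$ and that of $b$ is at least $1$.

If $r=1$, some open subinterval of $[0,1]$ of length $1/K$ contains no height. A threshold at its midpoint is resilient at every radius below $1/(2K)$.

If $r=2$, apply Ball's theorem to the normalized vectors $p-a$ for $p\ne a$. The resulting contraction places $a$ at distance at least $K^{-1/2}$ from every other prototype. Lemma 1 then gives every radius below $1/(2\sqrt K)$.

Now let $r\ge3$, and set
$$\kappa=K/r,\qquad L=\lceil\kappa^{\alpha_r}\rceil,\qquad m=r\kappa^{1-\alpha_r},\qquad s=r-1.$$
One of the $L$ intervals $(i/L,(i+1)/L)$ in $[0,1]$ contains the heights of at most $K/L\le m$ prototypes. Let $S$ be the set of these prototypes, and let $V$ be given by Lemma 3. Since $(1-\alpha_r)(1/2+1/s)=\alpha_r$, the map $V$ separates the points of $S$ by at least
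$$\frac1{49}\sqrt{\frac{r-1}r}\;r^{-1/(r-1)}\kappa^{-\alpha_r}\ \ge\ \delta:=\frac{\sqrt2}{147}\kappa^{-\alpha_r}.$$

Call a prototype *low* if its height is at most the midpoint of the chosen interval, and *high* otherwise. Then $a$ is low and $b$ is high. Take any low $p$ and high $p'$. If both are in $S$, then $\|V(p-p')\|\ge\delta$. Otherwise their heights differ by at least $1/(2L)\ge\kappa^{-\alpha_r}/4\ge\delta$.

The contraction $Wx=(\langle u,x\rangle,Vx)/\sqrt2$ therefore keeps low and high prototypes at distance at least $\delta/\sqrt2$. By Lemma 1, we can distinguish $a$ from $b$ at every radius below $\delta/(2\sqrt2)=\kappa^{-\alpha_r}/294$. This proves Theorem 2. ∎

### A.3 Proof of Theorem 3

**The upper bound.** Let $L=\lfloor\sqrt{K/r}\rfloor$. As before, we may assume $L\ge2$. The set $P_{L,m}$ with $m=rL$ is an $\ell_\infty$ task with at most $K$ prototypes.

For an extractor $F(x)=\phi(Wx)$, define
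$$|x|_W=\min\{\|y\|_\infty:Wy=Wx\}.$$
If $|p'-p|_W\le2\lambda$ and $y$ attains the minimum, then $W(p+y/2)=W(p'-y/2)$. A $\lambda$-resilient $F$ must then agree on $p$ and $p'$.

The seminorm $|\cdot|_W$ defines a normed quotient space of dimension at most $r$. By Auerbach's lemma, this space has a basis of unit vectors whose coordinate functionals $f_k$ have norm one. Thus $|x|_W\le\sum_k|f_k(x)|$. Moreover $|f_k(x)|\le\|x\|_\infty$, so the coefficients of $f_k$ have absolute sum at most $1$. For each $i$,
$$\sum_{j=1}^m|e_{ij}|_W\le\sum_k\sum_{j=1}^m|f_k(e_{ij})|\le r.$$
Some $j$ therefore has $|e_{ij}|_W\le1/L$. We again obtain a chain from $a$ to $b$ with steps at most $3/L$, and so $\Lambda_\infty(K,r)\le3/(2L)\le3\sqrt{r/K}$.

**The lower bound.** Set
$$g=2\lceil\log_2K\rceil,\qquad\kappa=K/r,\qquad L=\lceil g\sqrt\kappa\rceil,\qquad m=r\sqrt\kappa/g.$$
Fix $a,b\in P$, and measure height using a signed coordinate on which $b-a$ is at least $1$. As in Appendix A.2, choose an interval of length $1/L$ whose set $S$ of prototypes has size at most $m$.

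We first select at most $2m$ coordinates such that every pair in $S$ differs by at least $1/g$ in one of them. Process the pairs in any order. If a pair is not yet separated in this way, select a coordinate in which it differs by at least $1$, and join the pair by an edge.

The resulting graph has no cycle of length at most $g$. In such a cycle, the coordinate of the earliest edge would separate the endpoints of a later edge by more than $1/g$, so that later edge would not have been added.

If the graph had more than $2|S|$ edges, repeatedly deleting vertices of degree at most two would leave a subgraph of minimum degree at least three. With no cycle of length at most $g$, a breadth-first search of depth $g/2$ in that subgraph would find more than $2^{g/2}\ge K$ vertices. This is impossible, so at most $2m$ coordinates were selected.

Divide these coordinates evenly among $\lfloor(r-1)/g\rfloor\ge r/(2g)$ groups. Each group has at most $4\sqrt\kappa+1\le5\sqrt\kappa$ coordinates. For each group, form $g$ sums of its coordinates with independent random signs, and divide each sum by $5\sqrt\kappa$. This gives at most $r-1$ functionals of norm at most one.

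For a pair in $S$, consider the group containing a coordinate that separates it. Each functional from this group separates the pair by at least
$$\delta=\frac1{5g\sqrt\kappa}$$
with probability at least $1/2$, as one sees by conditioning on all the other signs. All $g$ fail with probability at most $2^{-g}\le K^{-2}$. Some choice of signs therefore works for every pair.

Adding the height coordinate gives a contraction $W:\ell_\infty^D\to\ell_\infty^r$. Since $1/(2L)\ge\delta$, it keeps every low prototype at distance at least $\delta$ from every high prototype. For $\lambda<\delta/2$, test whether $Wx$ is within $\lambda$ of the image of a low prototype. This extractor is $\lambda$-resilient and distinguishes $a$ from $b$. Since $\delta/2=\sqrt{r/K}/(10g)$, this proves Theorem 3. ∎

### A.4 Proof of Theorem 4

Let $n=\lfloor\log_2K\rfloor+1$ and $\varepsilon=1/(2n)=2\lambda$. For a list $f$ of linear functionals of norm at most one, write $|x|_f=\max_k|f_k(x)|$, with value $0$ for the empty list. We restate the theorem as follows.

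> *Every nonempty $S\subseteq P$ contains a prototype $a$ for which some list $f$ of at most $n-1$ functionals satisfies $|p-a|_f>\varepsilon$ for all other $p\in S$.*

Given this statement, the indicator of $|x-a|_f\le\lambda$ has width at most $n-1$. It equals $1$ on $B(a,\lambda)$ and $0$ on the balls around the other points of $S$. Starting from $S=P$ and repeatedly removing $a$ gives the required ordering.

Suppose the statement fails for some $S$. For $0\le j\le n$, let $N_j$ be the minimum size of
$$\{p\in S:|p-a|_f\le j\varepsilon\}$$
over all $a\in S$ and all lists $f$ of length at most $n-j$. Clearly $N_0\ge1$.

Let $j\ge1$, and take $a$ and $f$ attaining $N_j$. By assumption, some $b\in S$ other than $a$ has $|b-a|_f\le\varepsilon$. Append to $f$ a functional of norm one whose value on $b-a$ is at least $1$, and call the new list $f'$. The sets
$$\{p\in S:|p-a|_{f'}\le(j-1)\varepsilon\}\quad\text{and}\quad\{p\in S:|p-b|_{f'}\le(j-1)\varepsilon\}$$
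are disjoint, because $2(j-1)\varepsilon<1$. Each has at least $N_{j-1}$ points, and both lie in the set counted by $N_j$. Hence $N_j\ge2N_{j-1}$.

It follows that $N_n\ge2^n>K$, a contradiction. This proves Theorem 4. ∎
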